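# Estimation of Overspread Scattering Functions on Perforated Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted pulse trains identify the scattering function of a WSSUS radar target whatever the shape and the area $A$ of its bounded support. We ask how many soundings its estimation takes. We work in the noise-free, finite-dimensional Gaussian model behind the estimator of Pfander and Zheltov, with known support, $A\ge1$, and no smoothness assumption.

If one pulse train is used throughout, every support requires order $A^2$ soundings. We show that after refining the delay grid, one can remove from any support a set of area at most $D\le A/2$ so that order $A^2/(1+D)$ soundings suffice, provided the train changes between soundings. Removing a suitable one percent of the support thus makes the cost linear. For rectangles and finely gridded convex sets, this trade-off is optimal up to constants over all removed sets, all adaptively chosen weights and all estimators. When delay strips are removed from the full bounding box, the optimal cost is $(1+o(1))A^2/D$ for $1\ll D\ll A$.

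## I. Introduction

A delay-Doppler radar transmits a signal $x$ and records the echo
$$\boldsymbol y(t)=\iint \boldsymbol\eta(\tau,\nu)\,e^{2\pi i\nu t}\,x(t-\tau)\,d\tau\, d\nu .$$
For a target that is wide-sense stationary with uncorrelated scattering (WSSUS), the values of the spreading function $\boldsymbol\eta$ are centered and uncorrelated. Their variances form the *scattering function* $C(\tau,\nu)$.

Area one is the threshold for stable recovery of $\boldsymbol\eta$ from an echo, as predicted by Kailath and Bello [2], [3] and proved in [4]. Below this threshold, an estimator of $C$ was given in [5]. Pfander and Zheltov [1] then constructed an unbiased estimator for bounded supports of any area and geometry. It sounds the target $J$ times with the same weighted delta train, and they optimize the weights for the condition number of the resulting linear system.

In this paper we determine how much can be gained by changing the train between soundings. On a rectangle, the gain is at most a constant factor. If a well-chosen part of area $D$ is known to be free of scatterers, the gain is of order $1+D$, and no choice of that part does better.

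### A. Estimation problem

Write $[n]=\{0,\dots,n-1\}$. Divide the delay-Doppler plane into cells of size $T\times B$ with $TB=1/N$, and transmit $\sum_k c[k \bmod N]\,\delta(t-kT)$ with $c\in\mathbb C^N$. By [1, Sec. II-C], at each point of the base cell the Zak transform of the echo gives a vector
$$\boldsymbol Z=G_\Gamma\boldsymbol\eta=\sum_{\lambda\in\Gamma}\boldsymbol\eta_\lambda\,\pi(\lambda)c,\qquad \pi(a,b)c[t]=\omega^{bt}c[t-a],\quad \omega=e^{2\pi i/N}. \tag{1}$$
Here $\Gamma\subseteq\mathbb Z_N^2$ lists the occupied cells. Its *area* is $|\Gamma|/N$, which is the number of unknowns per observed sample.

We take (1) as our model. As in the variance analysis and the simulations of [1], the variables $\boldsymbol\eta_\lambda\sim\mathcal{CN}(0,C_\lambda)$ are independent and are drawn afresh for each sounding.

A *procedure* knows $\Gamma$ and chooses weights $c^{(1)},\dots,c^{(J)}\in\mathbb C^N$. Each choice may depend on the earlier echoes and on auxiliary randomness. It then outputs an arbitrary estimate $\widehat{\boldsymbol C}$. We define the minimax error and the *cost* of $\Gamma$ by
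$$\operatorname{MSE}_J(\Gamma)=\inf_{\text{procedures}}\ \sup_{C\in[0,1]^\Gamma}\frac{\mathbb E\|\widehat{\boldsymbol C}-C\|_2^2}{|\Gamma|},\qquad \kappa(\Gamma)=\limsup_{J\to\infty}J\operatorname{MSE}_J(\Gamma).$$
The averaged periodogram of a directly observed $\boldsymbol\eta$ has worst-case error $1/J$. Hence $\kappa$ is the factor by which the number of soundings must grow.

### B. Channel sounding

Suppose, for illustration, that unit pulses are sent at the times in a set $X$. The samples that carry the echo from delay $s$ also carry the echoes from the delays $s+x-x'$, with $x\ne x'$ in $X$. If all those delays are empty, then $s$ is observed without aliasing. This is the classical reason for using several pulse repetition frequencies [9].

On a box of area $A$, resolving the Doppler variable takes $A$ pulses. Each alias-free delay therefore uses up about $A$ empty ones, and an empty area $D$ lets one train clear an area of only about $D/A$. This suggests that $A^2/D$ trains are needed to see the whole target once. To attain that number, all the trains must share the *same* empty set, and each must use nearly all of it. We construct such sets. We also show that this count bounds every procedure, including those that never remove aliasing.

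### C. Earlier work

Gaarder [6] computed the mean and variance of quadratic estimators of $C$. Variance that grows with the overspread factor is familiar as the self-clutter of random codes [7], and a quadratic loss is known for covariance estimation from random projections [8]. The variance calculation in [1] equates the estimator with an averaged periodogram of $\boldsymbol\eta$. For overspread targets this is valid in expectation but not for individual realizations, so self-clutter does not appear there. We know of no earlier result on how the cost depends on empty area.

Three of our tools adapt known ideas. Lemma II.6 is a variant of the strong coverings that Lenstra and Seroussi [10] built from syndromes for a hat-guessing game; we need each point to be covered with nearly optimal multiplicity. Lemma II.7 adapts the spherical shell construction of Alon, Moitra and Sudakov [11]. Bounding leverage scores by translation follows Avron et al. [12], and Lemma II.8 extends that argument to supports with holes.

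## II. Theoretic results on the cost of sounding

### A. Geometry of the support set

Let $\Gamma\subseteq[L]^2$ be a support for the period $N=L$, with area $A=|\Gamma|/L$. Splitting each delay cell into $R$ parts replaces $T$ by $T/R$ and the period by $N=LR$. For $E\subseteq[R]$ put
$$\Gamma(E)=\{(aR+r,\,b):(a,b)\in\Gamma,\ r\in E\}\subseteq\mathbb Z_{LR}^2,\qquad \Gamma^{(R)}=\Gamma([R]).$$
The set $\Gamma^{(R)}$ describes the same region of the plane as $\Gamma$ and has the same area.

A *$D$-perforation* of $\Gamma$ at *resolution* $R$ is a subset of $\Gamma^{(R)}$ of area at least $A-D$. The *full box* is $\Gamma=[L]^2$, for which $A=L$. Its *strip perforations* are those of the form $E\times[L]$ with $E\subseteq\mathbb Z_{LR}$.

**Definition II.1.** A set $\Gamma$ is *$K$-solid* if $\Lambda+V-V\subseteq\Gamma$ in $\mathbb Z^2$ for some sets with $|\Lambda|,|V|\ge|\Gamma|/K$.

For the interval $[n]$, take $v=\lceil n/3\rceil$, $V=[v]$ and $\Lambda=\{v-1,\dots,n-v\}$. Both sets have at least $n/3$ elements. Taking products shows that rectangles are $9$-solid, and that $\Gamma^{(R)}$ is $3K$-solid whenever $\Gamma$ is $K$-solid.

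A planar convex body $S$ with centroid at the origin satisfies $-S\subseteq2S$, and so $\frac14S+\frac14S-\frac14S\subseteq S$. Hence the grid points in any given convex body form a $17$-solid set once the grid is fine enough.

We can now state the results.

**Theorem II.2.** *Let $\Gamma$ have area $A\ge1$, and let $0\le D\le A/2$.*

*(a) At some resolution, $\Gamma$ has a $D$-perforation $\Gamma'$ such that for all $J$,*
$$\operatorname{MSE}_J(\Gamma')\le 5312\,\frac{A^2}{(1+D)J}.$$

*(b) If $\Gamma$ is $K$-solid, then every $D$-perforation $\Gamma'$, at every resolution, satisfies*
$$\operatorname{MSE}_J(\Gamma')\ge c_K\min\Big\{1,\frac{A^2}{(1+D)J}\Big\}$$
*for all $J$, where $c_K>0$ depends only on $K$.*

*(c) Every $D$-perforation of any $\Gamma$ has cost at least $A-D$. On it, a procedure whose weights come from $m$ vectors fixed in advance has worst-case error at least $(4\sqrt{mJ}/A+4\pi)^{-2}$.*

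For $D=A/100$, part (a) gives cost $O(A)$. On the same support, part (c) with $m=1$ shows that the scheme of [1] needs order $A^2$ soundings, whatever its weights and however the echoes are processed.

For strips we also obtain the leading constant.

**Theorem II.3.** *Let $25\le D\le A/2$. Let $\kappa^*$ be the infimum of the cost over all strip $D$-perforations of the full box, at all resolutions. Then*
$$\Big(1-\frac DA\Big)\Big(1-\frac5{\sqrt D}\Big)\frac{A^2}{D}\ \le\ \kappa^*\ \le\ \frac{A^2}{D}.$$
*The upper bound is obtained with unit pulses and an averaged periodogram.*

The perforations behind these two theorems have resolution at least exponential in $A$ when $D>1$. A nearly linear cost is available much sooner, although for strips some refinement is necessary.

**Theorem II.4.** *(a) For each $\varepsilon>0$ there are $\delta>0$ and $A_0$ with the following property. Every support of area $A\ge A_0$ has an $A^{1-\delta}$-perforation of cost at most $A^{1+\varepsilon}$ at a resolution $R\le A^{1+\varepsilon}$. The full box has a strip perforation with the same area and cost bounds at a resolution $R\le A^\varepsilon$.*

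*(b) At resolution $R=1$, every strip $(A/4)$-perforation of the full box has cost at least $A^2/16$.*

The upper bounds are proved in Section III and the lower bounds in Section IV. The rest of this section prepares the tools.

### B. Isolating sets of delays

**Definition II.5.** Let $E\subseteq[R]$. A finite set $X\subset\mathbb Z$ *isolates* $r\in E$ if
$$r+x-x'\in[R]\setminus E\quad\text{for all distinct }x,x'\in X.$$
We call $E$ *$(w,p)$-isolating* if there is a finite list of $w$-element sets such that each $r\in E$ is isolated by at least a fraction $p$ of the list.

If $X$ isolates some $r$, its elements are distinct modulo $R$.

**Lemma II.6.** *Let $w\ge1$ and $k\ge2$ be integers, and let $0<\varepsilon<1$. For some $R$ there is a $(w,p)$-isolating set $E\subseteq[R]$ with*
$$|E|\ge\Big(1-\frac1k-\varepsilon\Big)R,\qquad p=\frac{1-\varepsilon}{(k-1)w}.$$

*Proof.* Fix an integer $M\ge2/\varepsilon$ and work in base $q=Mw$. Call the digits $w,2w,\dots,(M-1)w$ *marked*. A uniformly random digit is marked with probability at least $(1-\varepsilon/2)/w$. Adding an integer $v$ with $0<|v|<w$ to a marked digit gives an unmarked digit in $[q]$.

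Let $n=(k-1)m$ and $R=q^n$, and write $r=\sum_{i<n}r_iq^i$. Give each position $i$ a label $h(i)\in\mathbb Z_k\setminus\{0\}$, using every label $m$ times. Define
$$\sigma(r)=\sum_{i:\ r_i\text{ marked}}h(i)\in\mathbb Z_k .$$
Choose a value $\sigma_0$ that is taken by at most $R/k$ elements of $[R]$. Let $E$ consist of those $r$ for which

1. $\sigma(r)\ne\sigma_0$, and
2. for each label, at least $(1-\varepsilon)m/w$ positions with that label carry a marked digit.

By the law of large numbers, the second condition excludes at most $\varepsilon R$ elements when $m$ is large. This gives the bound on $|E|$.

Take the list $X_i=\{jq^i:j\in[w]\}$, $i\in[n]$. Given $r\in E$, let $i$ be a position with a marked digit and with label $h(i)=\sigma(r)-\sigma_0$. For distinct $x,x'\in X_i$, adding $x-x'$ to $r$ unmarks digit $i$ and changes no other digit. The result lies in $[R]$ and has $\sigma=\sigma_0$, so it is not in $E$. Thus $X_i$ isolates $r$. By the second condition, there are at least $(1-\varepsilon)m/w=pn$ such positions. ∎

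**Lemma II.7.** *For each even $q\ge50$ there is $\gamma>0$ such that the following holds for all large $n$. With $R=q^n$, some $E\subseteq[R]$ with $|E|\ge(1-e^{-\gamma n})R$ is $(w,1/R)$-isolating for every $w\le(q/49)^n$.*

*Proof.* Identify $r\in[R]$ with its digit vector in $[q]^n$. Let $m_0$ be the mean of $\|r\|_2^2$, and put $d(u)=1+\min\{u,q-1-u\}$. The mean of $\log d$ over $[q]$ is
$$\tfrac2q\log\big((q/2)!\big)\ge\log\tfrac q{2e}>\log\tfrac q6.$$
Hoeffding's inequality therefore gives the required size for
$$E=\Big\{r:\ \big|\|r\|_2^2-m_0\big|\le n,\quad \prod_i d(r_i)\ge(q/6)^n\Big\}.$$

Fix $r\in E$. On the box $\prod_i[d(r_i)]$, the function $x\mapsto\langle x,r\rangle$ takes at most $nq^2$ values. It is therefore constant on a subset of size at least $(q/6)^n/(nq^2)$. The number of $z\in\mathbb Z^n$ with $\|z\|_2^2\le2n$ is at most
$$e^{n/2}\Big(\sum_{j\in\mathbb Z}e^{-j^2/4}\Big)^n\le\big(e^{1/2}(1+2\sqrt\pi)\big)^n<8^n .$$
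A greedy choice inside that subset gives at least $(q/48)^n/(nq^2)$ points whose squared mutual distances exceed $2n$. For large $n$ this number is at least $(q/49)^n$. Let $X_r$ consist of $w$ of these points.

For distinct $x,x'\in X_r$, the vector $r+x-x'$ lies in $[q]^n$ by the definition of $d$. Moreover,
$$\|r+x-x'\|_2^2=\|r\|_2^2+\|x-x'\|_2^2>m_0+n .$$
So $X_r$ isolates $r$. The list $(X_r)_{r\in E}$ has at most $R$ members. ∎

### C. Finite-dimensional Gabor frames

Fix $c\in\mathbb C^N$ and $\Gamma\subseteq\mathbb Z_N^2$. Let $P=G_\Gamma^*(G_\Gamma G_\Gamma^*)^+G_\Gamma$ be the orthogonal projection onto the range of $G_\Gamma^*$. The *leverage* of $\lambda\in\Gamma$ is
$$\ell_\Gamma(\lambda)=P_{\lambda\lambda}=\sup_{g\in\mathbb C^N}\frac{|\langle g,\pi(\lambda)c\rangle|^2}{\sum_{\mu\in\Gamma}|\langle g,\pi(\mu)c\rangle|^2},$$
with $0/0=0$. The first expression shows that
$$0\le\ell_\Gamma\le1,\qquad \sum_{\Gamma}\ell_\Gamma=\operatorname{rank}G_\Gamma\le N. \tag{2}$$

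The second expression shows that leverage can only increase when $\Gamma$ shrinks. It also gives $\ell_{\Gamma+u}(\lambda+u)=\ell_\Gamma(\lambda)$, since $\pi(u)$ is unitary and $\pi(\lambda+u)$ equals $\pi(u)\pi(\lambda)$ up to a phase. Comparing ranks, we obtain for $\Gamma'\subseteq\Gamma$
$$\sum_{\Gamma'}(\ell_{\Gamma'}-\ell_\Gamma)\le\sum_{\Gamma\setminus\Gamma'}\ell_\Gamma , \tag{3}$$
where every term on the left is nonnegative.

**Lemma II.8.** *Let $\Lambda\subseteq\Gamma$, let $V\subseteq\mathbb Z_N^2$ be nonempty, and put $H=(\Lambda+V-V)\setminus\Gamma$. For every $c$,*
$$\sum_{\Lambda}\ell_\Gamma^2\le\frac{N\,(N+|H|)}{|V|}.$$
*If $H$ is empty, then $\ell_\Gamma\le N/|V|$ on $\Lambda$.*

*Proof.* For $u\in\Lambda-V$, put $V_u=(u+V)\cap\Gamma$ and
$$e_u(\lambda)=\ell_{V_u}(\lambda)-\ell_V(\lambda-u)\ge0,\qquad\lambda\in V_u.$$
Apply (3) to $V_u\subseteq u+V$ and sum over $u$. By translation invariance and (2),
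$$\sum_u\sum_{\lambda\in V_u}e_u(\lambda)\le\sum_{v\in V}\ell_V(v)\,\#\{u:u+v\in H\}\le N|H|.$$

For $\lambda\in\Lambda$ and $v\in V$, monotonicity gives $\ell_\Gamma(\lambda)\le\ell_V(v)+e_{\lambda-v}(\lambda)$. Averaging over $v$ yields
$$\ell_\Gamma(\lambda)\le\frac N{|V|}+e(\lambda),\qquad\text{where } e\ge0\ \text{ and }\ \sum_\Lambda e\le\frac{N|H|}{|V|}.$$
This proves the second claim. Since $\ell_\Gamma\le1$, it also gives $\ell_\Gamma^2\le N\ell_\Gamma/|V|+e$. Summing over $\Lambda$ and using (2) proves the first claim. ∎

## III. Scattering function estimation

### A. Estimator construction

We use two estimators. The first applies to strip perforations.

**Proposition III.1.** *Let $N=LR$ and $E\subseteq\mathbb Z_N$, and consider a finite list of $L$-element sets $X\subseteq\mathbb Z_N$. Suppose that for each $s\in E$, at least a fraction $p$ of the list satisfies $(s+X-X)\cap E=\{s\}$. Then $\kappa(E\times[L])\le1/p$.*

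*Proof.* Sound with $c=1_X$. If $(s+X-X)\cap E=\{s\}$, then (1) gives
$$\boldsymbol Z[s+x]=\sum_{b\in[L]}\boldsymbol\eta_{(s,b)}\,\omega^{b(s+x)},\qquad x\in X.$$
This Vandermonde system has distinct nodes, so it determines every $\boldsymbol\eta_{(s,b)}$.

Cycle through the list, and average $|\boldsymbol\eta_{(s,b)}|^2$ over the soundings in which it is determined. If the list has $n$ members, there are at least $pn\lfloor J/n\rfloor$ such soundings. The terms are independent, with mean $C_{(s,b)}$ and variance $C_{(s,b)}^2\le1$. ∎

The second estimator applies to any $\Gamma\subseteq[L]^2$. Let $E\subseteq[R]$ be $(w,p)$-isolating, and let $C$ be supported on $\Gamma(E)$. For each sounding, draw $X$ uniformly from the list and draw independent $\xi_t\sim\mathcal{CN}(0,1)$, $t\in\mathbb Z_N$. Transmit
$$c[t]=\begin{cases}\xi_t,&t\in X+R\mathbb Z,\\0,&\text{otherwise.}\end{cases}$$

Suppose that $X$ isolates $r$. Let $W\subseteq\mathbb Z_N$ be the set of times in $r+X+R\mathbb Z$, so that $M:=|W|=wL$. A delay with residue $r'\in E$ contributes to a sample in $W$ only if $r'\equiv r+x-x'\pmod R$ for some $x,x'\in X$. By isolation this forces $r'=r$. Hence
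$$\boldsymbol Z|_W=\sum_{\mu\in\Gamma(\{r\})}\boldsymbol\eta_\mu v_\mu,\qquad v_{(s,b)}[t]=\omega^{bt}\xi_{t-s}\quad(t\in W). \tag{4}$$
This sum has $|\Gamma|=AL$ terms.

For $\lambda\in\Gamma(\{r\})$, set
$$\boldsymbol U_\lambda=M^{-2}\Big(|\langle\boldsymbol Z|_W,v_\lambda\rangle|^2-\|\boldsymbol Z|_W\|_2^2\Big)$$
if $X$ isolates $r$, and $\boldsymbol U_\lambda=0$ otherwise. Let $p_r\ge p$ be the probability that $X$ isolates $r$. Our estimator is
$$\widehat{\boldsymbol C}_\lambda=\frac1{p_rJ}\sum_{j=1}^J\boldsymbol U_\lambda^{(j)}. \tag{5}$$

### B. Bias-variance analysis

**Proposition III.2.** *The estimator (5) is unbiased, and for $C\in[0,1]^{\Gamma(E)}$,*
$$\operatorname{var}\widehat{\boldsymbol C}_\lambda\le\frac{166\,(1+A/w)^2}{pJ}.$$

*Proof.* Condition on a set $X$ that isolates $r$. For $\lambda=(s,b)$ and $\mu=(s',b')$ in $\Gamma(\{r\})$, put
$$f_\mu=\langle v_\mu,v_\lambda\rangle=\sum_{t\in W}\omega^{(b'-b)t}\,\xi_{t-s'}\overline{\xi_{t-s}} .$$
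The variables $\xi_j\overline{\xi_k}-\delta_{jk}$ are centered and orthonormal. So $f_\mu$ has variance $M$ and mean $\delta_{ss'}\sum_{t\in W}\omega^{(b'-b)t}$.

Now $W+R=W$, and $\omega^{(b'-b)R}\ne1$ for distinct $b,b'\in[L]$. The mean therefore equals $M\delta_{\lambda\mu}$, and
$$\mathbb E|f_\mu|^2=M^2\delta_{\lambda\mu}+M .$$
Since $\mathbb E\|v_\mu\|_2^2=M$, equation (4) gives
$$\mathbb E\,\boldsymbol U_\lambda=M^{-2}\sum_\mu C_\mu\big(\mathbb E|f_\mu|^2-M\big)=C_\lambda .$$

For the second moment we use Gaussian hypercontractivity [13, Thm. 5.10]: a polynomial $f$ of degree at most two in jointly Gaussian variables satisfies $(\mathbb E|f|^4)^{1/2}\le9\,\mathbb E|f|^2$. Given $\xi$, the variable $\langle\boldsymbol Z|_W,v_\lambda\rangle$ is circular Gaussian with variance at most $\sum_\mu|f_\mu|^2$. By Minkowski's inequality,
$$\mathbb E|\langle\boldsymbol Z|_W,v_\lambda\rangle|^4\le2\Big(\sum_\mu(\mathbb E|f_\mu|^4)^{1/2}\Big)^2\le162\,(M^2+|\Gamma|M)^2 .$$

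In the same way, $\mathbb E|\xi_t|^4=2$ gives $\mathbb E|\boldsymbol Z[t]|^4\le4|\Gamma|^2$ for $t\in W$. Hence $\mathbb E\|\boldsymbol Z|_W\|_2^4\le4M^2|\Gamma|^2$. Since $\boldsymbol U_\lambda$ is a difference of two nonnegative terms and $|\Gamma|/M=A/w$,
$$\mathbb E\,\boldsymbol U_\lambda^2\le162(1+A/w)^2+4(A/w)^2\le166(1+A/w)^2.$$

Removing the conditioning on $X$ multiplies both moments by $p_r$. The claim follows from the independence of the soundings. ∎

### C. Proofs of the upper bounds

*Proof of Theorem II.2(a).* If $D\le1$, take $R=1$ and $E=\{0\}$, which is $(1,1)$-isolating. Proposition III.2 gives error at most $664A^2/J$, which suffices.

If $D>1$, apply Lemma II.6 with $w=\lceil A\rceil$ and $k=\lfloor A/D\rfloor+1$. Since $1/k<D/A$, we may choose $\varepsilon\le1/2$ with $1/k+\varepsilon\le D/A$. Then $\Gamma(E)$ is a $D$-perforation, and
$$\frac1p\le\frac{4A^2}{D}\le\frac{8A^2}{1+D}.$$
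Proposition III.2 gives error at most $664/(pJ)$. ∎

*Proof of the upper bound in Theorem II.3.* Apply Lemma II.6 with $w=L=A$, the same $k$, and a small $\varepsilon$ with $1/k+\varepsilon\le D/A$. Extend $E$ periodically to $E+R[L]\subseteq\mathbb Z_N$, and use the pulse positions
$$\{j(R+q^i):j\in[L]\},\qquad i\in[n].$$
These are uniform bursts with slightly different repetition intervals. Modulo $R$ they reduce injectively to the sets $X_i$ of the lemma. Proposition III.1 therefore applies and gives
$$\kappa\le\frac{(k-1)A}{1-\varepsilon}\le\frac{A^2}{(1-\varepsilon)D}.$$
Let $\varepsilon\to0$. ∎

*Proof of Theorem II.4(a).* Choose an even $q$ with $(q/49)^{\varepsilon/2}\ge49$. Put $w=\lceil A\rceil$, and let $n$ be minimal with $(q/49)^n\ge w$. Then
$$q^n\le q\,w^{1+\varepsilon/2},\qquad n\ge\log A/\log q.$$
Take $E\subseteq[q^n]$ from Lemma II.7.

For general $\Gamma$, use $R=q^n$. The removed fraction of the area is at most $e^{-\gamma n}$. Proposition III.2 gives cost at most $664q^n$.

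For the full box, use $R=\lceil q^n/L\rceil$ and regard $E$ as a subset of $\mathbb Z_{LR}$, without periodic extension. The removed fraction is at most $e^{-\gamma n}+1/R\le e^{-\gamma n}+49^{-n}$. Proposition III.1 gives cost at most $q^n$.

In both cases the claims hold for large $A$, with any positive $\delta<\min\{\gamma,\log49\}/\log q$. ∎

## IV. Lower bounds for adaptive sounding

### A. An information inequality

Fix $\Gamma\subseteq\mathbb Z_N^2$. For a weight vector $c$, let $F(c)$ be the matrix with entries $|P_{\lambda\mu}|^2$. Its diagonal is $\ell_\Gamma^2$.

Fix $0<\theta<1$, and draw the $C_\lambda$ independently from the density
$$\rho(u)=\frac2\theta\sin^2\frac{\pi(1-u)}\theta,\qquad 1-\theta\le u\le1.$$
It vanishes at both endpoints and satisfies $\int\rho'^2/\rho=4\pi^2/\theta^2$. The next lemma is the van Trees inequality [14] for our model. We include its proof because the weights are adaptive and the covariance may be singular.

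**Lemma IV.1.** *For every procedure with values in $[0,1]^\Gamma$ and every unit vector $\phi\in\mathbb C^\Gamma$,*
$$\mathbb E\,|\phi^*(\widehat{\boldsymbol C}-C)|^2\ge\Big(\frac1{(1-\theta)^2}\sum_{j=1}^J\mathbb E\,\phi^*F(c^{(j)})\phi+\frac{4\pi^2}{\theta^2}\Big)^{-1},$$
*where the expectations include the random choice of $C$.*

*Proof.* Given $c$ and $C$, the echo is a nondegenerate Gaussian vector on the range of $G=G_\Gamma$, with covariance $\Sigma=G\operatorname{diag}(C)G^*$. This range does not depend on $C$, and we take inverses on it.

Consider the record of all echoes and auxiliary random choices. Its law has a density $p_C$ with respect to its law at $C\equiv1$. This density is a product of $J$ Gaussian likelihood ratios, so it is positive and smooth in $C$. Let $\psi$ be the gradient in $C$ of $\log\big(p_C\prod_\lambda\rho(C_\lambda)\big)$. Then
$$\psi_\lambda=\frac{\rho'(C_\lambda)}{\rho(C_\lambda)}+\sum_{j=1}^J\Big(|\boldsymbol Y^{(j)}_\lambda|^2-S^{(j)}_{\lambda\lambda}\Big),\qquad \boldsymbol Y=G^*\Sigma^{-1}\boldsymbol Z,\quad S=G^*\Sigma^{-1}G.$$

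Given $C$, the auxiliary randomness and the earlier echoes, $\boldsymbol Y^{(j)}$ is circular Gaussian with covariance $S^{(j)}$. So the $j$-th summand is conditionally centered, with covariance matrix $(|S^{(j)}_{\lambda\mu}|^2)$.

From $\Sigma\succeq(1-\theta)GG^*$ we get $0\preceq S\preceq(1-\theta)^{-1}P$. The Schur product theorem then gives $(|S_{\lambda\mu}|^2)\preceq(1-\theta)^{-2}F(c)$. Consequently
$$\mathbb E\,\psi\psi^{\mathsf T}\preceq\frac{4\pi^2}{\theta^2}I+\frac1{(1-\theta)^2}\sum_j\mathbb E\,F(c^{(j)}).$$

Integration by parts in $C$ gives $\mathbb E\,(\widehat{\boldsymbol C}-C)\psi^{\mathsf T}=I$. Multiply by $\phi^*$ on the left and by $\phi$ on the right, and apply the Cauchy–Schwarz inequality. ∎

Projecting an estimate onto $[0,1]^\Gamma$ does not increase its error, and the worst-case error is at least the error averaged over $C$. Suppose that $\phi_1,\dots,\phi_d$ are orthonormal and that $\sum_i\phi_i^*F(c)\phi_i\le Q$ for all $c$. Lemma IV.1 and the convexity of $1/x$ give
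$$\operatorname{MSE}_J(\Gamma)\ge\frac d{|\Gamma|}\Big(\frac{JQ}{(1-\theta)^2d}+\frac{4\pi^2}{\theta^2}\Big)^{-1}. \tag{6}$$
Letting $J\to\infty$ and then $\theta\to0$, we obtain
$$\kappa(\Gamma)\ge\frac{d^2}{|\Gamma|\,Q}. \tag{7}$$
For the coordinate vectors of a set $\Lambda\subseteq\Gamma$, we have $d=|\Lambda|$, and $Q$ may be any bound on $\sum_\Lambda\ell_\Gamma^2$ that holds for all $c$.

### B. Proofs of the lower bounds

*Proof of Theorem II.2(b).* Put $K'=3K$, and let $\Lambda_0,V$ show that $\Gamma^{(R)}$ is $K'$-solid. Each of these sets has a translate inside $\Gamma^{(R)}$, so reduction modulo $N$ preserves its size.

If $D\le A/(2K')$, take $\Lambda=\Lambda_0\cap\Gamma'$. Then $|\Lambda|\ge AN/(2K')$. Lemma II.8 applies to $\Gamma'$ with $|H|\le DN$, and allows $Q=K'N(1+D)/A$.

If $D>A/(2K')$, take $\Lambda=\Gamma'$ and $Q=N$, by (2). Then $Q/|\Lambda|\le2/A\le4K'D/A^2$.

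In both cases $|\Lambda|/|\Gamma'|\ge1/(2K')$ and $Q/|\Lambda|\le4K'^2(1+D)/A^2$. With $\theta=1/2$, inequality (6) gives
$$\operatorname{MSE}_J(\Gamma')\ge\frac1{32K'}\Big(\frac{K'^2(1+D)J}{A^2}+\pi^2\Big)^{-1}.\qquad∎$$

*Proof of Theorem II.2(c).* Inequality (7) with $d=|\Gamma'|$ and $Q=N$ shows that the cost is at least the area of $\Gamma'$.

Now let $\ell_1,\dots,\ell_m$ be the leverages on $\Gamma'$ of the $m$ available vectors. Let $J_1,\dots,J_m$ be their expected numbers of uses, so that $\sum_i J_i=J$. Lemma IV.1 with $\theta=1/2$ gives
$$\mathbb E|\widehat{\boldsymbol C}_\lambda-C_\lambda|^2\ge\Big(4\sum_iJ_i\ell_i(\lambda)^2+16\pi^2\Big)^{-1}\ge\Big(2\sum_i\sqrt{J_i}\,\ell_i(\lambda)+4\pi\Big)^{-2}.$$
By (2), each $\ell_i$ has average at most $2/A$ over $\Gamma'$. Also $\sum_i\sqrt{J_i}\le\sqrt{mJ}$. Average over $\lambda$ and use the convexity of $x^{-2}$. ∎

*Proof of the lower bound in Theorem II.3.* Let $\Gamma'=E\times[L]$ with $|E|=(1-\beta)N$ and $\beta\le D/A$. Write $\ell$ for the leverage of $\mathbb Z_N\times[L]$ and $\ell'$ for that of $\Gamma'$.

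By translation invariance, $\ell(a,b)$ does not depend on $a$. The removed cells therefore carry total leverage at most $\beta N$, and (3) gives $\sum_{\Gamma'}(\ell'-\ell)\le\beta N$.

Put $v=\lceil A/\sqrt D\rceil$ and $\Lambda=E\times\{v-1,\dots,L-v\}$. Lemma II.8 with $V=\mathbb Z_N\times[v]$ gives $\ell\le1/v$ on $\Lambda$. Hence $\ell'^2\le\ell'/v+(\ell'-\ell)$ there, and we may take $Q=N(1/v+\beta)$. By (7),
$$\kappa(\Gamma')\ge\frac{(1-\beta)(A-2v+2)^2}{A(\beta+1/v)}\ge\Big(1-\frac DA\Big)\frac{(1-2/\sqrt D)^2}{1+1/\sqrt D}\cdot\frac{A^2}D .$$
Finally, $(1-2x)^2\ge(1-5x)(1+x)$ for all real $x$. ∎

*Proof of Theorem II.4(b).* Here $N=L$ and $\Gamma'=E\times\mathbb Z_L$ with $|E|\ge3L/4$. Put
$$u_t=|c[t]|^2,\qquad g_t=\sum_{a\in E}u_{t-a},\qquad p_a(t)=u_{t-a}/g_t,$$
reading $1/g_t$ as $0$ when $g_t=0$. Summing over all Doppler shifts gives $G_{\Gamma'}G_{\Gamma'}^*=L\operatorname{diag}(g_t)$. Therefore
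$$P_{(a,b),(a,b')}=\frac1L\sum_t\omega^{(b'-b)t}p_a(t).$$
The vectors $\phi_{a,y}(a',b)=L^{-1/2}\delta_{aa'}\omega^{by}$, with $a\in E$ and $y\in\mathbb Z_L$, are orthonormal. They satisfy
$$\phi_{a,y}^*F(c)\phi_{a,y}=\frac1L\sum_tp_a(t)p_a(t+y)\le\frac1{2L}\sum_tu_{t-a}u_{t+y-a}\big(g_t^{-2}+g_{t+y}^{-2}\big).$$

We keep only the pairs $(a,y)$ for which $a-y$, $a$ and $a+y$ all lie in $E$. Their number is
$$d\ge L^2-3L(L-|E|)\ge L^2/4.$$
For fixed $t$, the sum of $u_{t-a}u_{t+y-a}$ over these pairs is at most $g_t^2$, because $a$ and $a-y$ lie in $E$. For fixed $t'=t+y$, the sum of $u_{t'-(a+y)}u_{t'-a}$ is at most $g_{t'}^2$, because $a+y$ and $a$ lie in $E$. So we may take $Q=1$, and (7) gives $\kappa(\Gamma')\ge d^2/L^2\ge L^2/16$. ∎

## V. Conclusion

Identifiability of a scattering function does not depend on the geometry of its bounded support, but the cost of estimating it does. In the model (1), two supports that agree on ninety-nine percent of their area can have costs of order $A^2$ and $A$. For solid supports, the best trade-off between removed area and cost is of order $A^2/(1+D)$. No single pulse train, fiducial or otherwise, realizes any of this gain beyond a constant factor.

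The lower bounds remain valid under independent receiver noise of known distribution, since a procedure could add such noise itself. The upper bounds are proved without noise and for specially designed, finely structured empty sets. They show the limit of what support information can achieve, and they do not assert that a given physical target attains it. We leave open the smallest resolution at which cost $O(A)$ is possible after removing a fixed fraction of the full box, and whether Theorem II.4(b) extends beyond strips.
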